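\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\bx}{\mathbf x}

\begin{document}

\title{Number of Terms versus Interaction Order in\\
Multivariate L\'evy Adaptive B-Spline Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multivariate L\'evy adaptive B-spline regression (MLABS) expands a function of $p$ predictors in products of at most $K$ B-splines. We ask how many terms are needed for $L^2$ error $\varepsilon$ when the target has interaction order $d\le K$. The ANOVA components have Besov smoothness $s$, less than the largest spline degree plus one, and integrability index at least two; their squared norms sum to at most one. Knots are free in a bounded domain and coefficients are unrestricted. Put $n=p\varepsilon^{-1/s}$, with $\varepsilon$ small. For additive targets, or for splines of degree zero, the worst-case number of terms has order $n^d$ for every $K$. With splines of positive degree, pairwise interactions need order $n^2/K$ terms. Thus, at $K=p$, the number of terms for all pairwise interactions is linear in $p$, as it is for main effects alone. For $d\ge3$ and positive degree, the order is $n^d/K^{d-1}$ when $p$ is large in terms of $K$, and $n^d/K$ when $K$ exceeds a constant multiple of $(\log n)^6$. In the remaining range our bounds differ by at most a factor $\log n$. We also show that a saving polynomial in $n$ forces superpolynomially large coefficients.
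\end{abstract}

\section{Introduction}

Consider the regression model $Y=f(\bx)+\text{noise}$ with $\bx\in[0,1]^p$, and a fit that is a sum of $J$ products of univariate functions. Two interaction orders are involved. The order $d$ of the target is the largest number of predictors in one of its ANOVA components. The order $K$ of the model is the largest number of factors allowed in a product, and is chosen by the user.

In the MLABS model of \citet{mlabs}, the factors are B-splines with free degrees and knots. These authors take $K=d$ and prove that $O(p^d\varepsilon^{-d/s})$ terms give relative error $\varepsilon$ for components of smoothness $s$ in $L^2$. Their construction treats each component separately. A product of $K>d$ factors, however, contributes to $\binom Kd$ components of order $d$ at once. It also creates unwanted components of higher order, which other terms must cancel. We determine when this trade is profitable, and by how much. Three lines of work bear on the question.

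\paragraph{Spline approximation.}
Low-order tensor-product splines underlie MARS \citep{friedman} and the ANOVA estimators of \citet{stone}. \citet{eckle} give lower bounds for MARS approximation of particular functions in fixed dimension. These results do not address growing $p$ with products of order higher than that of the target.

\paragraph{Separated representations.}
If the factors are arbitrary, an additive function is a limit of combinations of two products, because $\sum_i f_i$ is the derivative of $\prod_i(1+zf_i)$ at $z=0$ \citep{beylkin}. This is an instance of border rank \citep{bini}. The device needs nearly constant factors. In MLABS the knot domain is bounded, and a B-spline with a knot well inside $[0,1]$ is never nearly constant.

\paragraph{Lower bounds.}
The sign-counting method of \citet{warren}, used for example by \citet{maiorov}, bounds the number of parameters from below. For additive targets and $K=p$, one term already has order $p$ parameters, so the method gives no growth of $J$ with $p$. It also loses a logarithm to the choice of predictors and knot intervals. \citet{tan} prove lower bounds for single trees fitted to additive models. Their arguments concern partitions, whereas sums of overlapping boxes, as in rule ensembles \citep{rulefit}, allow cancellation.

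\bigskip
Let $J^*$ be the worst-case number of terms for error $\varepsilon$ over the Besov ANOVA ball of Section~\ref{sec:background}, in which the component norms are summed in squares. Let $k$ be the largest spline degree and $n=p\varepsilon^{-1/s}$. For a bounded knot domain, unrestricted coefficients and small $\varepsilon$, we prove
\[
J^*\asymp
\begin{cases}
n^d, & d=1\text{ or }k=0,\\
n^2/K, & d=2,\ k\ge1,\\
n^d/K^{d-1}, & d\ge3,\ k\ge1,\ p\ge p_0(K),\\
n^d/K, & d\ge3,\ k\ge1,\ K\ge C_0(\log n)^6,
\end{cases}
\]
with constants independent of $p$, $K$ and $\varepsilon$.

There are three main steps. First, we cancel the unwanted components of $R$ products together, using $O(K+R)$ terms in all. Second, we bound the correlation between the constant function and any combination of products with many nonconstant factors. This shows that the overhead $K$ is necessary. Third, we show that small isolated groups of high-order terms are negligible, which removes the logarithm from the counting bound for large $K$.

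Section~\ref{sec:background} fixes the setting, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their scope. The proofs are in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:background}

\subsection{The MLABS function class}

Let $S$ be a finite nonempty set of degrees and $k=\max S$. Each predictor has an open knot domain that contains $[0,1]$ and lies in $[-E,1+E]$, where $E$ is fixed. A B-spline is \emph{admissible} if its degree is in $S$ and its knots are distinct points of this domain. The class $\F(J,K,S)$ of \citet{mlabs}, who write $K_{\max}$ for $K$, consists of the functions
\begin{equation}\label{eq:g}
g=\beta_0+\sum_{j=1}^J\beta_jA_j,\qquad A_j(\bx)=\prod_{i=1}^p b_{ji}(x_i),
\end{equation}
where, for each $j$, at most $K$ factors are admissible B-splines and the others equal $1$. The coefficients are arbitrary real numbers, and knots may be arbitrarily close.

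We use the following facts \citep[Chapter~4]{schumaker}. The B-spline of degree $m$ with knots $\xi_0<\dots<\xi_{m+1}$ is supported on $[\xi_0,\xi_{m+1}]$, takes values in $[0,1]$, and has integral $(\xi_{m+1}-\xi_0)/(m+1)$. It is a multiple of
\begin{equation}\label{eq:trunc}
\sum_{l=0}^{m+1}\frac{(x-\xi_l)_+^m}{\prod_{l'\ne l}(\xi_{l'}-\xi_l)}.
\end{equation}
Its multiple $b$ with integral one represents the divided difference:
\begin{equation}\label{eq:peano}
\int_{\mathbb R} b\,H^{(m+1)}=(m+1)!\,[\xi_0,\dots,\xi_{m+1}]H\qquad\text{for smooth }H.
\end{equation}

\subsection{Besov ANOVA classes}

Unmarked norms and inner products are those of Lebesgue $L^2$ on the unit cube. A function of $\bx_u=(x_i)_{i\in u}$ is \emph{centered} if it integrates to zero in each of its variables. Centered functions with different index sets are orthogonal. Fix
\[
d\ge1,\qquad 0<s<k+1,\qquad 2\le a\le\infty,\qquad 0<q\le\infty,
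\]
and write $\|\cdot\|_B$ for the $B^s_{a,q}$ norm on a unit cube, defined by the modulus of smoothness of order $k+1$. Our target class is
\[
\mathcal A=\Big\{\mu+\sum_{1\le|u|\le d}f_u(\bx_u):\ \mu\in\mathbb R,\ f_u\text{ centered},\ \sum_u\|f_u\|_B^2\le1\Big\}.
\]
Let $J^*=J^*(\varepsilon,p,K)$ be the least $J$ such that every $f\in\mathcal A$ satisfies $\|f-g\|\le\varepsilon$ for some $g\in\F(J,K,S)$.

\citet{mlabs} measure error relative to $\mathcal B=\sum_u\|f_u\|_B$ and do not center. Integrating out a variable does not increase the Besov norm, so centering increases $\mathcal B$ by at most a constant factor. Their unit ball therefore lies in a constant multiple of $\mathcal A$. Corollary~\ref{cor:l1} treats it separately.

Let $\mathcal P_N$ be the space of piecewise polynomials of degree at most $k$ on $N$ equal subintervals of $[0,1]$, and let $Q_N$ be the orthogonal projection onto it, applied in every coordinate. The componentwise approximation lemma in Appendix~B of \citet{mlabs} gives
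\begin{equation}\label{eq:jackson}
\|f_u-Q_Nf_u\|\le CN^{-s}\|f_u\|_B,\qquad |u|\le d.
\end{equation}
The operator $Q_N$ preserves centering.

Throughout, $d\le K\le p$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d,k,s,a,q$ and $E$.

\section{Theoretical Results}\label{sec:theory}

\subsection{Savings from high-order terms}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $0<\varepsilon\le1$ and $n=p\varepsilon^{-1/s}$. Then $J^*\lesssim n^d$. If $k\ge1$ and $d\ge2$, then
\[
J^*\lesssim n^d/K,
\]
and there is $p_0(K)$, independent of $\varepsilon$, such that $J^*\lesssim n^d/K^{d-1}$ for $p\ge p_0(K)$.
\end{theorem}

The first bound is the construction of \citet{mlabs} combined with orthogonality. For the second, we join the constant function to an admissible product by a polynomial curve and extrapolate along it, much as in Ben-Or's formula for elementary symmetric polynomials \citep[see][]{shpilka}. A second curve passes through all the coefficient vectors that we need, as in Lagrange coded computing \citep{yu}. We place its interpolation nodes near the constant function, so that a single extrapolation serves all of them. The third bound adds a decomposition into complete boxes, an idea of \citet{lupanov}.

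\subsection{Lower bounds}

Divide $[2/5,3/5]$ into $N$ equal open intervals $I_1,\dots,I_N$. Fix a nonzero $\psi\in C_c^\infty(0,1)$ orthogonal to the polynomials of degree at most $k$, and let $\psi_r$ be its affine copy on $I_r$, scaled to norm one. A \emph{site} is a pair $(i,r)$ of a predictor and an interval.

Let $\U$ be a nonempty family of $d$-element sets of predictors. A \emph{cell} $e$ is a set of $d$ sites whose predictors form a set $u(e)\in\U$. There are $M=|\U|N^d$ cells. For signs $\sigma_e=\pm1$, put
\[
\Psi_e(\bx)=\prod_{(i,r)\in e}\psi_r(x_i),\qquad f_\sigma=\sum_e\sigma_e\Psi_e .
\]
The $\Psi_e$ are orthonormal. Each component of $f_\sigma$ is centered, and its modulus of smoothness at $t$ is $O(N^{d/2}\min\{1,(Nt)^{k+1}\})$ in the supremum norm. Hence
\begin{equation}\label{eq:norms}
\|f_\sigma\|=\sqrt M,\qquad \|(f_\sigma)_u\|_B\lesssim N^{s+d/2}.
\end{equation}
Define the local density of $\U$ by
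\[
\gamma_K(\U)=\max_{1\le|T|\le K}\frac{|\{u\in\U:u\subseteq T\}|}{|T|}\le K^{d-1}.
\]

\begin{theorem}[Explicit targets]\label{thm:explicit}
For any signs $\sigma$, if $g\in\F(J,K,S)$ and $\|f_\sigma-g\|\le\sqrt M/4$, then
\[
J\gtrsim M/\gamma_K(\U).
\]
If $k=0$, then $J\gtrsim M$.
\end{theorem}

In particular, if each predictor occurs in a bounded number of components, then $f_\sigma$ needs order $|\U|N^d$ terms for every $K$. This is the count used by the componentwise construction at resolution $N$.

\begin{theorem}[Worst-case signs]\label{thm:count}
Let $\U$ consist of all $d$-element sets, and let $n$ be any number with $n\ge\max\{3,pN\}$. Suppose that for every $\sigma$ there is $g\in\F(J,K,S)$ with $\|f_\sigma-g\|\le\sqrt M/4$. Then $J\gtrsim M/(K\log n)$. There is a constant $C_0$ such that $J\gtrsim M/K$ whenever $K\ge C_0(\log n)^6$.
\end{theorem}

\subsection{Dependence on the dimension and the model order}

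\begin{theorem}[Number of basis terms]\label{thm:main}
There is a constant $\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$ and $n=p\varepsilon^{-1/s}$.
\begin{enumerate}
\item[(i)] If $d=1$ or $k=0$, then $J^*\asymp n^d$.
\item[(ii)] If $d=2$ and $k\ge1$, then $J^*\asymp n^2/K$.
\item[(iii)] If $d\ge3$ and $k\ge1$, then
\[
\frac{n^d}{\min\{K^{d-1},K\log n\}}\lesssim J^*\lesssim\frac{n^d}{K}.
\]
Moreover, $J^*\asymp n^d/K^{d-1}$ if $p\ge p_0(K)$, and $J^*\asymp n^d/K$ if $K\ge C_0(\log n)^6$.
\end{enumerate}
\end{theorem}

\begin{remark}
The bounded knot domain is needed in (i). If $S=\{1\}$ and knots may lie anywhere on the line, then $1-\eta(x-\xi)_+$ is a limit of hat functions for small $\eta>0$. The derivative identity of the introduction then gives $J^*\lesssim n/K$ for $d=1$.
\end{remark}

\begin{corollary}[Error relative to $\mathcal B$]\label{cor:l1}
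Let $J_1^*$ be the least $J$ that gives error at most $\varepsilon\mathcal B$ for every function with $B^s_{a,q}$ components of order at most $d$. Put
\[
H(P)=\varepsilon^{-d/s}\min\{P,\varepsilon^{-2}\}^{(1-d/(2s))_+},
\]
and let $\varepsilon\le\varepsilon_0$. If $d=1$, then $J_1^*\asymp H(p)$. If $d\ge2$ and $k\ge1$, then $J_1^*\lesssim H(p^d/K)$. If $d=2$, then
\[
J_1^*\gtrsim \frac{H(p^2/K)}{1+\log(p/K)}.
\]
\end{corollary}

\begin{corollary}[Bounded coefficients]\label{cor:coef}
Let $\varepsilon\le\varepsilon_0$, $n=p\varepsilon^{-1/s}$ and $L\ge1$. If every $f\in\mathcal A$ is within $\varepsilon$ of an expansion \eqref{eq:g} with $|\beta_j|\le L$ for $j\ge1$, then, for every $K$,
\[
J\gtrsim n^d/\{\log(Ln)\}^{d-1}.
\]
\end{corollary}

For pairwise interactions, a saving by a factor $\Gamma$ therefore requires coefficients of size at least $\exp(c\Gamma)/n$, once this quantity exceeds one.

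\section{Discussion}\label{sec:discussion}

On the class $\mathcal A$, the count $p^d\varepsilon^{-d/s}$ is optimal when $K$ is bounded, and it stays optimal for every $K$ if the target is additive or the terms are boxes. In all other cases, increasing $K$ lowers it. This separates splines of positive degree from rule ensembles by a factor $p$ at $K=p$, even for $s<1$, where the two have the same rate in $\varepsilon$.

The saving concerns the number of terms, which is the quantity that carries the Poisson prior in MLABS. For $d=2$, the product $JK$ still has order at least $n^2$. Corollary~\ref{cor:coef} also shows that coefficients of polynomial size permit only a polylogarithmic saving. These facts support the use of a small $K$ in practice.

We have not found the exact order for $d\ge3$ when $K<C_0(\log n)^6$ and $p<p_0(K)$, and we have not treated $a<2$. Our results concern approximation only. Posterior contraction, established for the univariate model by \citet{oh}, is a separate question.

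\appendix
\section{Proofs of the Theoretical Results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}

The \emph{cost} of a function is the least $J$ for which it lies in the $L^2$ closure of $\F(J,K,S)$. Cost is subadditive, and an upper bound on cost passes to limits. It suffices to find a function of the stated cost within $\varepsilon/2$ of the target. Write $\tau_\xi(x)=(x-\xi)_+^k$.

\begin{lemma}[An open family of admissible factors]\label{lem:open}
Let $k\ge1$ and $0<\xi<1$. For each predictor there is a nonempty open set of pairs $(\alpha,\eta)$ such that $(1+\alpha x)^k+\eta\tau_\xi(x)$ agrees on $[0,1]$ with a multiple of an admissible B-spline.
\end{lemma}

\begin{proof}
Take admissible knots $\xi_0<0<\xi<1<\xi_2<\dots<\xi_{k+1}$. Only two terms of \eqref{eq:trunc} are nonzero on $[0,1]$. Their sum is a multiple of the stated function with
\[
\alpha=-\frac1{\xi_0},\qquad \eta=-\alpha^k\prod_{l=2}^{k+1}\frac{\xi_l-\xi_0}{\xi_l-\xi}.
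\]
The Jacobian of $(\xi_0,\xi_2)\mapsto(\alpha,\eta)$ is triangular with nonzero diagonal.
\end{proof}

Fix an orthonormal basis $\phi_1,\dots,\phi_{(k+1)N}$ of $\mathcal P_N$, each member supported on one subinterval. Suppose $k\ge1$. For $0\le z<1$ and $0\le m\le k$, the function $(x-z)_+^m$ is an $L^2$ limit of multiples of difference quotients of $\tau_\xi$ in $\xi$, formed at no more than $k+1$ points $\xi\downarrow z$. Thus each $\phi_\nu$ is a limit of combinations of $2k+2$ functions $\tau_\xi$ with $0<\xi<1$. By Lemma~\ref{lem:open}, each $\tau_\xi$ is a combination of two admissible B-splines.

Consequently, a product of at most $d$ functions $\phi_\nu$ in distinct predictors has cost $O(1)$. This also holds for $k=0$, where each $\phi_\nu$ is a multiple of a B-spline. It follows that
\begin{equation}\label{eq:direct}
\text{a function in }\mathcal P_N^{\otimes p}\text{ of interaction order }r\le d\text{ has cost }O((pN)^r).
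\end{equation}

\begin{lemma}[Joint cancellation]\label{lem:block}
Let $k\ge1$. Let $T_1,\dots,T_d$ be disjoint sets of predictors whose union $T$ has at most $K$ elements, and fix $\nu_1,\dots,\nu_d$. Any sum of $R$ functions of the form
\[
\prod_{l=1}^d\sum_{i\in T_l}y_i\phi_{\nu_l}(x_i),\qquad y\in\mathbb R^T,
\]
has cost $O(K+R)$.
\end{lemma}

\begin{proof}
At the price of a factor $(2k+2)^d$, we may replace each $\phi_{\nu_l}$ by one function $\tau_{\xi_l}$. Put $h_i=\tau_{\xi_l}(x_i)$ for $i\in T_l$, and
\[
F(y)=\sum_{u\subseteq T,\ |u|=d}\ \prod_{i\in u}y_ih_i.
\]
For $\omega\in\{\pm1\}^d$, let $y^\omega_i=\omega_ly_i$ for $i\in T_l$. Then
\[
\prod_l\sum_{i\in T_l}y_ih_i=2^{-d}\sum_\omega\omega_1\cdots\omega_d\,F(y^\omega),
\]
because a set $u$ survives the average only if it meets every $T_l$ exactly once. It is therefore enough to treat a linear combination of $F(y^{(1)}),\dots,F(y^{(R)})$.

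Choose $(\alpha_i,\eta_i)$ in the open set of Lemma~\ref{lem:open} for each $i\in T$. Take distinct numbers $t_1,\dots,t_R$ and a vector polynomial $y(t)$ of degree less than $R$ with $y(t_r)=y^{(r)}$. Define
\[
A(t,z)=\prod_{i\in T}\big\{(1+t\alpha_ix_i)^k+(t\eta_i+zy_i(t))h_i\big\},
\]
and let $G(t)$ be the coefficient of $z^d$. For $(t,z)$ near $(1,0)$, the function $A(t,z)$ is a multiple of a single MLABS term. For $t$ near $1$, the function $G(t)$ is a limit of multiples of $d$th differences in $z$, so it has cost at most $d+1$.

Now $G$ is a polynomial in $t$ of degree at most $kK+dR$. By Lagrange interpolation, all its values lie in the span of $kK+dR+1$ values at points near $1$. Hence every linear combination of $G(t_1),\dots,G(t_R)$ has cost at most $(d+1)(kK+dR+1)$. This bound does not depend on the $t_r$. Finally,
\[
G(t_r)=\sum_{u\subseteq T,\ |u|=d}\ \prod_{i\in u}y^{(r)}_ih_i\prod_{i\in T\setminus u}\big\{(1+t_r\alpha_ix_i)^k+t_r\eta_ih_i\big\}
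\]
tends uniformly to $F(y^{(r)})$ as $t_1,\dots,t_R\to0$.
\end{proof}

Call $h=\sum_uh_u$ \emph{partite} if its components are centered and there is a partition $X_1,\dots,X_d$ of the predictors such that each occurring $u$ has exactly one element in each $X_l$.

\begin{lemma}[Partite targets]\label{lem:partite}
Let $k\ge1$ and $d\ge2$. Let $\Gamma=K$, or let $\Gamma=K^{d-1}$ and $p\ge p_0(K)$. If $h$ is partite, $\sum_u\|h_u\|_B^2\le1$, and $N$ is a power of two, then $h$ is within $O(N^{-s})$ of a function of cost $O((pN)^d/\Gamma)$.
\end{lemma}

\begin{proof}
By \eqref{eq:jackson} and orthogonality, $\|h-Q_Nh\|\lesssim N^{-s}$. The function $Q_Nh$ has an expansion
\begin{equation}\label{eq:expand}
\sum_{\nu_1,\dots,\nu_d}\ \sum_{i\in X_1\times\dots\times X_d}c_{\nu,i}\prod_{l=1}^d\phi_{\nu_l}(x_{i_l}).
\end{equation}
Put $\ell=\lfloor K/d\rfloor$, and split each $X_l$ into $O(p/K)$ sets of size at most $\ell$. For fixed $\nu$ and a fixed product of these sets, the inner sum consists of at most $\ell^{d-1}$ functions as in Lemma~\ref{lem:block}, one for each $(i_1,\dots,i_{d-1})$. The total cost is
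\[
O\big(N^d(p/K)^d(K+K^{d-1})\big)=O((pN)^d/K).
\]

For $\Gamma=K^{d-1}$ we use a theorem of \citet{erdos}: given $\ell$ and $\zeta>0$, if $p$ is large enough, every subset of $\{1,\dots,p\}^d$ with at least $\zeta p^d$ elements contains a product of $d$ sets of size $\ell$. Let $p_0(K)\ge K^{d-1}$ be large enough for $\zeta=K^{-s-2d}$.

If $N<2K$, put $\tilde h=Q_Nh$. Otherwise choose a power of two $N'\in[N/(2K),N/K]$ and put $\tilde h=Q_Nh-Q_{N'}h$. The omitted part costs $O((pN/K)^d)$ by \eqref{eq:direct}. In both cases $\|\tilde h\|\lesssim K^sN^{-s}$. Expand $\tilde h$ as in \eqref{eq:expand}. Its components are orthogonal, so $\sum c_{\nu,i}^2=\|\tilde h\|^2$.

Round each coefficient toward zero to a multiple of $\delta=N^{-s}(pN)^{-d/2}$. The rounding error is $\sum_ur_u$ with $r_u\in\mathcal P_N^{\otimes u}$ and $\sum_u\|r_u\|^2\lesssim N^{-2s}$. The centered parts of the $r_u$ are orthogonal, so their sum has norm $O(N^{-s})$. The rest of the rounding error has order less than $d$, and we restore it at cost $O((pN)^{d-1})$.

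At most $O((pN/K^2)^d)$ rounded coefficients exceed $K^{s+d}\delta$ in size. We represent these one at a time. The others take $O(K^{s+d})$ values. For each $\nu$ and each value, remove products $T_1\times\dots\times T_d$ with $|T_l|=\ell$ from the set of indices $i$ having that value, until fewer than $\zeta p^d$ remain. The leftover coefficients number $O((pN/K)^d)$ in all and are represented one at a time. There are $O((pN/K)^d)$ removed products, and each costs $O(K)$ by Lemma~\ref{lem:block} with $R=1$. Every contribution is thus $O((pN)^d/K^{d-1})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The bound $J^*\lesssim n^d$ follows from \eqref{eq:jackson}, orthogonality and \eqref{eq:direct}. For the other bounds take $\Gamma$ as in Lemma~\ref{lem:partite}, and note that $\Gamma\le p\le n$. The components of order less than $d$ are approximated within $\varepsilon/4$ at cost $O(n^{d-1})=O(n^d/\Gamma)$.

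Assign the predictors independently and uniformly to $d$ classes. A given $d$-element set meets all classes with probability at least $d^{-d}$. Some assignment therefore captures at least this fraction of $\sum_{|u|=d}\|f_u\|_B^2$. Repeating on the remaining components, we write the part of order $d$ as $\sum_{m\ge0}h^{(m)}$, with $h^{(m)}$ partite and
\[
\sum_u\|h^{(m)}_u\|_B^2\le\kappa^m,\qquad\kappa=1-d^{-d}.
\]
Put $\varepsilon_m=c\varepsilon\kappa^{-m/4}$. If $\varepsilon_m\ge1$, approximate $\kappa^{-m/2}h^{(m)}$ by zero. Otherwise Lemma~\ref{lem:partite} approximates it within $\varepsilon_m$ at cost $O(p^d\varepsilon_m^{-d/s}/\Gamma)$. The total error is at most $c\varepsilon\sum_m\kappa^{m/4}\le\varepsilon/4$ for small $c$. The costs form a geometric series with sum $O(n^d/\Gamma)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:explicit}}

\begin{lemma}[A knot can be detected]\label{lem:knot}
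Let $b$ be an admissible B-spline with a knot $\xi$, and let $I=[\xi-h,\xi+h]\subseteq[0,1]$ with $h>0$. The distance $\delta$ in $L^2(I)$ from $b$ to the polynomials of degree at most $k$ satisfies $\delta\gtrsim h^{k+1}\|b\|$.
\end{lemma}

\begin{proof}
Suppose first that the support of $b$ has length at most $h/2$. The best polynomial has norm at most $\delta$ on $[\xi+h/2,\xi+h]$, hence norm $O(\delta)$ on $I$. Thus $\|b\|\lesssim\delta$.

Otherwise scale $b$ to have integral one over $\mathbb R$. Then $\|b\|^2\le\|b\|_\infty\lesssim1/h$. Let $m\le k$ be its degree. Each of $(\xi-h,\xi)$ and $(\xi,\xi+h)$ contains a knot-free open interval of length $h/(k+2)$. Take a smooth cutoff $\chi$ that rises from $0$ to $1$ in the middle third of the first interval and falls to $0$ in the middle third of the second, with $|\chi^{(r)}|\lesssim h^{-r}$ for $r\le k+1$.

Let $P(x)=\prod_{\xi_l\ne\xi}(x-\xi_l)$, a monic polynomial of degree $m+1$ whose coefficients are bounded in terms of $k$ and $E$. Let $\tilde P$ be its $(k-m)$-fold integral from $0$, and put $H=\chi\tilde P$. The cutoff is constant near every knot and equals $1$ at $\xi$, so $H^{(k-m)}=P$ at all knots. By \eqref{eq:peano},
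\[
\int bH^{(k+1)}=(m+1)!\,[\xi_0,\dots,\xi_{m+1}]P=(m+1)!.
\]
The function $H^{(k+1)}$ is supported in $I$, is orthogonal to polynomials of degree at most $k$, and has norm $O(h^{-k-1/2})$. Hence $\delta\gtrsim h^{k+1/2}\gtrsim h^{k+1}\|b\|$.
\end{proof}

Call a nonzero $b\in L^2[0,1]$ \emph{$\theta$-nonconstant} if $\langle b,1\rangle^2\le(1-\theta)\|b\|^2$. In \eqref{eq:g}, discard terms that vanish almost everywhere, and put
\[
T_j=\{i:\ b_{ji}\text{ has a knot in }[1/5,4/5]\}.
\]
Lemma~\ref{lem:knot} with $h=1/5$ gives a constant $\theta_0\in(0,1)$ such that $b_{ji}$ is $\theta_0$-nonconstant for every $i\in T_j$.

The next lemma is a quantitative form of the substitution method for tensor rank \citep[see][]{alexeev}, in which each contraction removes one product.

\begin{lemma}[Products are far from the constant]\label{lem:product}
Let $0<\theta<1$. Let $A_1,\dots,A_m$ be products of univariate $L^2$ functions, where $A_j$ has at least $\ell_j$ factors that are $\theta$-nonconstant. Let $Z_\ell$ count the successes in the first $\ell$ of a sequence of independent trials with success probability $\theta$. Every $G$ in the span of the $A_j$ satisfies
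\[
\langle G,1\rangle^2\le\pi(\ell_1,\dots,\ell_m)\|G\|^2,\qquad
\pi(\ell_1,\dots,\ell_m)=\Pr(Z_{\ell_j}<j\text{ for some }j).
\]
Moreover, $\pi(\ell_1,\dots,\ell_m)\le\sum_{j=1}^m2^{j-1}\exp(-\theta\ell_j/2)$.
\end{lemma}

\begin{proof}
We use induction on the number of variables. The claim is trivial if $m=0$, and also if some $\ell_j=0$, since then $\pi=1$. Otherwise choose a coordinate $i$ in which the factor $b$ of $A_1$ is $\theta$-nonconstant, and scale $b$ to norm one. Write
\[
1=cb+\sqrt{1-c^2}\,w,\qquad \|w\|=1,\quad w\perp b,\quad c^2\le1-\theta.
\]
Put $G'=\int Gb\,dx_i$ and $G''=\int Gw\,dx_i$. Then $\|G'\|^2+\|G''\|^2\le\|G\|^2$. Both functions are combinations of the products with coordinate $i$ deleted, and the first product does not occur in $G''$. Let
\[
\pi'=\pi(\ell_1-1,\dots,\ell_m-1),\qquad\pi''=\pi(\ell_2-1,\dots,\ell_m-1).
\]
Inclusion of events gives $\pi''\le\pi'$. By induction and the Cauchy--Schwarz inequality,
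\[
\langle G,1\rangle^2\le\Big(|c|\sqrt{\pi'}\,\|G'\|+\sqrt{(1-c^2)\pi''}\,\|G''\|\Big)^2
\le\{(1-\theta)\pi'+\theta\pi''\}\|G\|^2.
\]
Conditioning on the first trial shows that the last bracket equals $\pi(\ell_1,\dots,\ell_m)$. The final claim follows from $\Pr(Z_\ell<j)\le2^{j-1}\mathbb E\,2^{-Z_\ell}=2^{j-1}(1-\theta/2)^\ell$.
\end{proof}

We shall integrate against $\Psi_e$ in the variables $u(e)$ only. A high-order component of the error is then seen by many cells. To compensate, we use the noise operator \citep[see][]{odonnell}
\[
Db=\langle b,1\rangle+(d+1)^{-1/2}(b-\langle b,1\rangle).
\]
For $h\in L^2([0,1]^p)$, let $h_{[e]}$ be the result of applying $D$ in every remaining coordinate to $\int h\Psi_e\,d\bx_{u(e)}$.

\begin{lemma}[Bessel inequality]\label{lem:bessel}
$\sum_e\|h_{[e]}\|^2\le\|h\|^2$.
\end{lemma}

\begin{proof}
Let $h=\sum_wh_w$ be the centered ANOVA decomposition. Since each $\psi_r$ has mean zero,
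\[
\|h_{[e]}\|^2=\sum_{w\supseteq u(e)}(d+1)^{d-|w|}\Big\|\int h_w\Psi_e\,d\bx_{u(e)}\Big\|^2.
\]
For fixed $u(e)$ the $\Psi_e$ are orthonormal. Summing over $e$ gives at most $\sum_w\binom{|w|}d(d+1)^{d-|w|}\|h_w\|^2$. Finally, $\binom\ell d\le(d+1)^{\ell-d}$ for $\ell\ge d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
Say that $j$ \emph{covers} $e$ if $b_{ji}$ has a knot in $I_r$ for every $(i,r)\in e$. If $j$ does not cover $e$, then $(A_j)_{[e]}=0$ by the vanishing moments of $\psi$. This is the empty-box argument of \citet{roth}. Term $j$ covers at most
\begin{equation}\label{eq:cover}
(k+2)^d\,|\{u\in\U:u\subseteq T_j\}|
\end{equation}
cells.

We have $(f_\sigma)_{[e]}=\sigma_e$, while $g_{[e]}$ lies in the span $W_e$ of the products $\prod_{i\notin u(e)}Db_{ji}$ with $j$ covering $e$. By Lemma~\ref{lem:bessel}, at least $M/2$ cells satisfy $\|\sigma_e-g_{[e]}\|^2\le1/8$. Call these cells good. For a good cell, the projection of $1$ onto $W_e$ has squared norm at least $7/8$.

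The product belonging to $j$ has at least $|T_j|-d$ factors that are $\theta$-nonconstant, where $\theta=\theta_0/(d+1)$. Number the terms covering a good cell as $j_1,j_2,\dots$ in increasing order of $|T_j|$. If $|T_{j_m}|-d\ge6m/\theta$ for all $m$, Lemma~\ref{lem:product} bounds the squared norm of the projection by $\sum_m2^{m-1}\exp(-3m)<1/10$, a contradiction. So $|T_{j_m}|\le(d+6/\theta)m$ for some $m$, and
\[
\sum_{j\text{ covers }e}\frac1{|T_j|}\ge\frac m{|T_{j_m}|}\gtrsim1.
\]
Sum over the good cells and use \eqref{eq:cover}. This gives $M\lesssim J\gamma_K(\U)$. Note that $K$ has entered only through the bound $|T_j|\le K$.

Now let $k=0$. For $i\in T_j$, the indicator $b_{ji}$ vanishes on $(0,1/5)$ or on $(4/5,1)$. Since $D$ is self-adjoint, $Db_{ji}$ is orthogonal to at least one of the unit vectors $w_0,w_1$ proportional to $D^{-1}\mathbf1_{(0,1/5)}$ and $D^{-1}\mathbf1_{(4/5,1)}$. Direct calculation gives $\langle w_0,1\rangle^2=\langle w_1,1\rangle^2=1/(4d+5)$.

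Fix a good cell. For each $i\notin u(e)$, choose $w^{(i)}\in\{w_0,w_1\}$ independently and uniformly, and let $\Pi_i$ project onto its orthogonal complement in coordinate $i$. For $j$ covering $e$, let $\Pi^{(j)}$ be the product of the $\Pi_i$ over those $i\in T_j\setminus u(e)$ with $w^{(i)}\perp Db_{ji}$. These are commuting orthogonal projections, and $\Pi^{(j)}$ fixes the $j$th product. Hence $\Pi=I-\prod_j(I-\Pi^{(j)})$ is an orthogonal projection that fixes $W_e$ and satisfies $\Pi\le\sum_j\Pi^{(j)}$. Therefore
\[
\frac78\le\mathbb E\|\Pi1\|^2\le\sum_{j\text{ covers }e}\zeta^{|T_j|-d},\qquad\zeta=1-\frac1{8d+10}.
\]
Summing over the good cells gives $M\lesssim J\sup_{\ell\ge d}\binom\ell d\zeta^{\ell-d}\lesssim J$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:count}}

Necessarily $J\ge1$. We may assume $JK\le cM$ for a small constant $c$, since otherwise both claims hold. In particular, $JK\le n^d$. Put $K_1=3(k+2)K$. A \emph{list} is a sequence of at most $J$ sets $V_j$, each containing at most $K_1$ sites. It \emph{serves} $\sigma$ if there are real numbers $c_j$ and $y_{jv}$, with $y_{jv}=0$ for $v\notin V_j$, such that
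\begin{equation}\label{eq:serve}
\sum_e\Big(\sigma_e-\sum_jc_j\prod_{v\in e}y_{jv}\Big)^2<M/9.
\end{equation}

\begin{lemma}[Counting signs]\label{lem:warren}
A collection of lists that serves every $\sigma$ has at least $2^{0.3M}$ members.
\end{lemma}

\begin{proof}
By \citet{warren}, $M$ polynomials of degree at most $d+1$ in $t\le M$ real variables realize at most $\{4\mathrm e(d+1)M/t\}^t$ sign vectors without zero entries. Apply this to the $M$ polynomials $\sum_jc_j\prod_{v\in e}y_{jv}$ of one list. We add a common constant as one more variable, so that a small perturbation makes all values nonzero and preserves \eqref{eq:serve}. We may take $t=J(K_1+1)+1$, and the number of sign vectors is at most $2^{M/6}$ when $c$ is small.

A served $\sigma$ differs from one of these vectors in at most $M/9$ places. A Hamming ball of that radius has at most $2^{0.51M}$ elements. So one list serves at most $2^{0.7M}$ sign choices.
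\end{proof}

Fix $\sigma$ and an approximant $g$; then $\|g\|\le2\sqrt M$. The expansion has at most $(k+2)n^d$ knots. We can therefore enlarge each $I_r$, by less than its own length on each side, to an interval $\tilde I_r$ whose endpoints are at distance at least $n^{-C}$ from every knot. Put
\[
V_j=\{(i,r):b_{ji}\text{ has a knot in }\tilde I_r\}.
\]
Each predictor occurs in at most $3(k+2)$ sites of $V_j$, and every occurring predictor is in $T_j$. Since $\langle b_{ji},1\rangle>0$, we have
\begin{equation}\label{eq:coef}
\langle\beta_jA_j,\Psi_e\rangle=c_j\prod_{v\in e}y_{jv},\qquad
c_j=\beta_j\langle A_j,1\rangle,\quad y_{j,(i,r)}=\frac{\langle b_{ji},\psi_r\rangle}{\langle b_{ji},1\rangle},
\end{equation}
and $y_{jv}=0$ for $v\notin V_j$. By Bessel's inequality, this list serves $\sigma$.

For the next two lemmas put
\[
\lambda=\log n,\qquad\Delta=K/\lambda,\qquad m=\lceil\lambda^2\rceil,
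\]
and suppose $K\ge C_0\lambda^6$. The constants $C$ below do not depend on $C_0\ge1$. Treat the intercept as the term $A_0=1$, with $V_0=\varnothing$. For $j\ge1$ and $j'\ge0$, draw an arc $j\to j'$ if $|V_j\setminus V_{j'}|\le\Delta$. Let $\mathcal R(j)$ be the set of indices reachable from $j$, including $j$. Call $j$ \emph{isolated} if $0\notin\mathcal R(j)$ and $|\mathcal R(j)|<m$.

\begin{lemma}[The other terms have short descriptions]\label{lem:code}
In a suitable order, the sets $V_j$ of the nonisolated indices $j\ge1$ form one of $\exp(CJK)$ lists. This collection of lists does not depend on $g$.
\end{lemma}

\begin{proof}
There is a set $\mathcal Z\subseteq\{1,\dots,J\}$ of size $O(J/\lambda)$ that meets every $\mathcal R(j)$ with $0\notin\mathcal R(j)$ and $|\mathcal R(j)|\ge m$. If $J<m$, take $\mathcal Z$ empty. Otherwise draw $\lfloor(J/m)\log J\rfloor+1$ indices at random; each such $\mathcal R(j)$ is missed with probability less than $1/J$.

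Every nonisolated index has a path to $\mathcal Z\cup\{0\}$. Order these indices by the length of a shortest such path. For $j\in\mathcal Z$ there are at most $(n+1)^{K_1}$ choices of $V_j$. Any other $V_j$ is a subset of an earlier set, or of $V_0$, together with at most $\Delta$ further sites. This gives at most $J2^{K_1}(n+1)^\Delta$ choices. Allowing also for the length of the list and the positions of $\mathcal Z$, the logarithm of the count is
\[
O\big(J+(J/\lambda)K\lambda+J(\log J+K+\Delta\lambda)\big)=O(JK).\qedhere
\]
\end{proof}

\begin{lemma}[Isolated terms are negligible]\label{lem:isolated}
If $C_0$ is large enough, the sum $g_{\mathrm{iso}}$ of the isolated terms satisfies $|\langle g_{\mathrm{iso}},\Psi_e\rangle|\le1/20$ for every cell $e$.
\end{lemma}

\begin{proof}
Write $g_{\mathcal C}=\sum_{j\in\mathcal C}\beta_jA_j$. Let $\mathcal C\subseteq\{1,\dots,J\}$ have fewer than $m$ elements and no outgoing arc. We first show that
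\begin{equation}\label{eq:closed}
\|g_{\mathcal C}\|\le\exp(C\lambda^5).
\end{equation}

Put $w=\lceil6(k+2)\lambda\log(J+2)\rceil\lesssim\lambda^2$. For $j\in\mathcal C$ we choose $V'_j\subseteq V_j$ with $|V'_j|\le w$, so that $V'_j\not\subseteq V_{j'}$ for every $j'\notin\mathcal C$, including $j'=0$. We also require that no predictor be chosen twice, within one set or across different sets.

The choice is greedy. At any stage at most $mw$ predictors have been used. They block at most $3(k+2)mw\le\Delta/2$ sites of $V_j$, provided $C_0$ is large. Each $V_{j'}$ with $j'\notin\mathcal C$ therefore misses more than $\Delta/2$ of the at most $K_1$ unblocked sites. Among the indices $j'\notin\mathcal C$ whose sets contain all sites chosen so far for $j$, some unblocked site excludes a fraction at least $\Delta/(2K_1)=1/\{6(k+2)\lambda\}$. After at most $w$ steps, no such index remains.

Let $v=(i,r)\in V'_j$. Apply Lemma~\ref{lem:knot} with $h=n^{-C}$ at a knot of $b_{ji}$ in $\tilde I_r$. Scaling the residual from the best polynomial gives a function $\varphi$ supported in $\tilde I_r$, orthogonal to polynomials of degree at most $k$, with
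\[
\langle\varphi,b_{ji}\rangle=1,\qquad\|\varphi\|\,\|b_{ji}\|\le n^C.
\]
The operator $G\mapsto b_{ji}(x_i)\int G\varphi\,dx_i$ has norm at most $n^C$. It fixes $A_j$ and annihilates every $A_{j'}$ with $v\notin V_{j'}$. Let $L_j$ be the product of these operators over $v\in V'_j$. All the operators act on different coordinates, so they commute. Thus $L_jA_j=A_j$ and $L_jA_{j'}=0$ for $j'\notin\mathcal C$, and
\[
\prod_{j\in\mathcal C}(I-L_j)\,g=g-g_{\mathcal C}.
\]
This gives $\|g_{\mathcal C}\|\le\{1+(1+n^{Cw})^m\}\|g\|$, which proves \eqref{eq:closed}.

The isolated indices form a union of strongly connected components. Let $\mathcal D$ be one of them, and let $j\in\mathcal D$. Neither $\mathcal R(j)$ nor $\mathcal R(j)\setminus\mathcal D$ has an outgoing arc, so $\|g_{\mathcal D}\|\le2\exp(C\lambda^5)$ by \eqref{eq:closed}. No member $j'$ of $\mathcal D$ has an arc to $0$. Hence $|V_{j'}|>\Delta$, and $|T_{j'}|>C_0\lambda^5/(3k+6)$.

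The function $\int g_{\mathcal D}\Psi_e\,d\bx_{u(e)}$ has norm at most $\|g_{\mathcal D}\|$. It is a combination of fewer than $m$ products, each with more than $C_0\lambda^5/(3k+6)-d$ factors that are $\theta_0$-nonconstant. Lemma~\ref{lem:product} gives
\[
\langle g_{\mathcal D},\Psi_e\rangle^2\le 2^{m+2}\exp\Big\{2C\lambda^5-\frac{\theta_0}2\Big(\frac{C_0\lambda^5}{3k+6}-d\Big)\Big\}.
\]
For large $C_0$ this is at most $(20n^d)^{-2}$. There are at most $J\le n^d$ components.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
Every $\sigma$ is served by some list, and there are at most $(J+1)(n+1)^{K_1J}$ lists. Lemma~\ref{lem:warren} gives $JK\log n\gtrsim M$.

If $K\ge C_0(\log n)^6$, delete the isolated terms. By Lemma~\ref{lem:isolated} and \eqref{eq:coef}, the remaining list still serves $\sigma$, because $(1/4+1/20)^2<1/9$. Lemmas~\ref{lem:warren} and~\ref{lem:code} now give $JK\gtrsim M$.
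\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and the corollaries}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bounds are Theorem~\ref{thm:upper}. Let $\U$ consist of all $d$-element sets. By \eqref{eq:norms}, $cN^{-s}M^{-1/2}f_\sigma\in\mathcal A$ for some constant $0<c\le1$. Take $N=\lfloor\{c/(8\varepsilon)\}^{1/s}\rfloor$. For small $\varepsilon_0$ we have $N\ge1$, $n\ge\max\{3,pN\}$ and $M\asymp n^d$. An error of at most $\varepsilon$ for the scaled function gives an error of at most $\sqrt M/8$ for $f_\sigma$. Theorem~\ref{thm:explicit}, with $\gamma_K(\U)\le K^{d-1}$, and Theorem~\ref{thm:count} give all the lower bounds.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:l1}]
Let $P=p$ if $d=1$, and $P=p^d/K$ otherwise. Put $m=\min\{P,\varepsilon^{-2}\}$ and $H=H(P)$. For the upper bounds, we may assume that the components are centered and that $w_u=\|f_u\|_B$ satisfies $\sum_uw_u\le1$. It is enough to reach error $O(\varepsilon)$.

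The components with $w_u\le1/m$ have $\sum w_u^2\le1/m$. If $m=\varepsilon^{-2}$, drop them. Otherwise apply Theorem~\ref{thm:upper} to their sum multiplied by $\sqrt P$, with accuracy $\varepsilon\sqrt P$. This uses $O(P(\varepsilon\sqrt P)^{-d/s})=O(H)$ terms. Project each other component at resolution $\lfloor(Hw_u)^{1/d}\rfloor$, and drop it if this number is zero. The cost is $O(H)$, and the squared error is at most a constant times
\[
\sum_{w_u>1/m}w_u^2(Hw_u)^{-2s/d}\le H^{-2s/d}m^{(2s/d-1)_+}=\varepsilon^2.
\]

For the lower bounds, suppose that $\varepsilon|\U|^{1/2}$ is below a small constant. By \eqref{eq:norms} and Theorem~\ref{thm:explicit}, with $N$ a small multiple of $(\varepsilon|\U|^{1/2})^{-1/s}$,
\[
J_1^*\gtrsim\varepsilon^{-d/s}|\U|^{1-d/(2s)}/\gamma_K(\U).
\]
If $2s\le d$, take $|\U|=1$. Otherwise we take $|\U|\asymp m$. Passing to a subfamily does not increase $\gamma_K$, so it suffices to find a family of size at least $cP$ with small density. For $d=1$, the family of all singletons has $\gamma_K=1$.

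For $d=2$, include each pair independently with probability $1/K$, and put $\gamma=4\log(\mathrm ep/K)$. For $t\le K$, the probability that some set of $t$ predictors contains at least $\gamma t$ pairs is at most
\[
\Big(\frac{\mathrm ep}t\Big)^t\Big(\frac{\mathrm et}{2K\gamma}\Big)^{\gamma t}
\le\Big(\frac{\mathrm ep}K\Big)^t\exp(-\gamma t)\le\exp(-3t).
\]
These probabilities sum to less than $1/12$. The number of pairs is binomial with mean $p(p-1)/(2K)\ge1/2$. By the Paley--Zygmund inequality, it is at least half its mean with probability at least $1/12$. Some family therefore has size at least $cP$ and satisfies $\gamma_K\le\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:coef}]
Use $\U$ and $N$ from the proof of Theorem~\ref{thm:main}, and assume $J\le n^d$. After scaling, we have an approximant of $f_\sigma$ with error at most $\sqrt M/8$ and coefficients at most $Ln^C$. For $i\in T_j$, the bounds $0\le b_{ji}\le1$ give
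\[
\|b_{ji}\|^2\le\langle b_{ji},1\rangle\le(1-\theta_0)^{1/2}\|b_{ji}\|.
\]
Hence $\|A_j\|\le(1-\theta_0)^{|T_j|/2}$. For a large constant $C'$, deleting all terms with $|T_j|>C'\log(Ln)$ changes the approximant by at most $1/8$ in norm. The proof of Theorem~\ref{thm:explicit} uses $K$ only as a bound on $|T_j|$. Applied to the remaining terms, it gives $M\lesssim J\{\log(Ln)\}^{d-1}$.
\end{proof}

\end{document}
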